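# A short proof of multiple robustness for multivalued dose-response estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Naik, McCoy and Graham that their dose-response estimator is consistent whenever one of several propensity score or outcome regression models is correct. A single finite-sample lemma, proved by the Cauchy–Schwarz inequality, shows that the weights exist, are unique, and lie close to any approximately balancing weights of the same form. The law of large numbers then handles both kinds of correct model at once.

## 1 Introduction

A doubly robust (DR) estimator of a causal mean uses one propensity score (PS) model and one outcome regression (OR) model, and survives the failure of either. Han and Wang (2013), extending Qin and Zhang (2007), constructed a multiply robust (MR) estimator for missing data, which uses several models of each kind and needs only one to be right. Han (2014a, 2014b) showed how to compute it by convex minimisation. Naik, McCoy and Graham (2016), hereafter NMG, carried both results over to multivalued treatments in their Theorems 3 and 7.

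The existing proof has several stages. For a correct PS model, it sets up a second empirical likelihood problem, invokes an $O_p(n^{-1/2})$ rate for that problem's Lagrange multiplier, and transforms the multiplier into a root of the original equation. For a correct OR model, it starts from a convergent root, as do Chan and Yam (2014, Section 4). It must then show that the computed root serves in both cases. This takes a convex hull argument, boundedness of the sample and population domains, and a theorem on convergence of minimisers.

We replace these stages by one deterministic lemma. The proof of the main theorem needs no auxiliary problem, Taylor expansion, rate of convergence or theorem on extremum estimators. The lemma involves only first absolute moments. As a by-product, for bounded outcomes and a correct PS model, it gives consistency without any moment condition on the inverse propensity score.

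Several ingredients are due to others. The comparison point for a correct PS model comes from Han and Wang (2013), and minimisation over a bounded polytope from Han (2014a). The identity (7) below is the one Owen (1990) used to bound the empirical likelihood multiplier. His bound, and its finite-sample form in Peng and Schick (2013, Section 5), involve the largest observation and a second moment matrix, both of which our bound on the root avoids. The reading of balancing weights as an implicit PS fit appears in Tan (2010), Zhao and Percival (2017) and Li, Gu and Liu (2020). Our contribution is the first-moment lemma and the single argument that it permits.

Section two fixes notation. Section three states and proves the theorem. Section four gives two examples showing that regularity conditions are needed, and section five concludes.

## 2 Inverse weighting and outcome regression

Let $(Y_i,D_i,X_i)$, $i=1,\dots,n$, be independent copies of an outcome $Y$, a treatment $D\in\{d_1,\dots,d_Q\}$ and covariates $X$. Fix a level $d_q$. The estimand is the average potential outcome $\mu=\mathbb E[Y(d_q)]$, where $\mathbb E|Y(d_q)|<\infty$. Consistency at each level gives consistency for the dose-response function and for all average treatment effects.

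We make the three usual identifying assumptions:

- $Y(d_q)$ is independent of $1\{D=d_q\}$ given $X$;
- $\pi(X)=\mathbb P(D=d_q\mid X)>0$ almost surely;
- $Y=Y(d_q)$ when $D=d_q$.

Write $\theta=\mathbb E[\pi(X)]$ and $a(X)=\mathbb E[Y\mid X,D=d_q]$, so that $\mathbb E[a(X)]=\mu$. Let $\mathbb E_q$ denote expectation given $D=d_q$. Conditioning on $X$ gives the two identities behind DR estimation, valid whenever the integrands are integrable:

$$
\mathbb E_q\!\left[\frac{f(X,Y)}{\pi(X)/\theta}\right]=\mathbb E[f(X,Y(d_q))],\tag{1}
$$

$$
\mathbb E_q[f(X)Y]=\mathbb E_q[f(X)a(X)].\tag{2}
$$

Let $\mathcal M=\{i:D_i=d_q\}$ and $m=|\mathcal M|$, and write $\langle b_i\rangle=m^{-1}\sum_{i\in\mathcal M}b_i$. By the law of large numbers, $\langle f(X_i,Y_i)\rangle\to\mathbb E_q[f(X,Y)]$ for integrable $f$. All limits of random quantities are in probability, and $|\cdot|$ is the Euclidean norm.

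## 3 The multiply robust dose-response estimator

Take PS models $\mathcal P=\{\pi^1,\dots,\pi^J\}$ and OR models $\mathcal A=\{a^1,\dots,a^K\}$, evaluated at level $d_q$. Collect their parameters in $\xi=(\alpha,\beta)$ and their values in

$$
h(x;\xi)=\big(\pi^1(x;\alpha^1),\dots,\pi^J(x;\alpha^J),\,a^1(x;\beta^1),\dots,a^K(x;\beta^K)\big)^T .
$$

The fitted parameter $\hat\xi$ has a limit $\xi_*$. Put $h(x)=h(x;\xi_*)$ and

$$
\bar h=\frac1n\sum_{i=1}^n h(X_i;\hat\xi),\qquad \hat g_i=h(X_i;\hat\xi)-\bar h,\qquad g(x)=h(x)-\mathbb E[h(X)].
$$

**Definition 1** (Multiple robustness). A PS model is *correct* if its coordinate of $h(X)$ equals $\pi(X)$, and an OR model is *correct* if its coordinate equals $a(X)$. An estimator is *multiply robust* if one correct model in $\mathcal P\cup\mathcal A$ suffices for it to converge to $\mu$.

**Definition 2** (MR estimator). Let $\hat\rho$ minimise

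$$
F_n(\rho)=-\frac1n\sum_{i\in\mathcal M}\log(1+\rho^T\hat g_i)
\quad\text{on}\quad
\mathcal D_n=\{\rho:1+\rho^T\hat g_i>0\text{ for all }i\in\mathcal M\}.
$$

Then $\hat\mu_{MR}=\sum_{i\in\mathcal M}\hat w_iY_i$, where the $\hat w_i$ are proportional to $1/(1+\hat\rho^T\hat g_i)$ and sum to one.

Since $F_n$ is convex and $\mathcal D_n$ is open, the minimisers are exactly the roots in $\mathcal D_n$ of

$$
\left\langle\frac{\hat g_i}{1+\rho^T\hat g_i}\right\rangle=0.\tag{3}
$$

Multiplying (3) by $\rho^T$ gives $\langle 1/(1+\rho^T\hat g_i)\rangle=1$. Hence $m\hat w_i=1/(1+\hat\rho^T\hat g_i)$.

NMG introduce their regularity conditions in the course of the proof, and leave some unspecified. We use the following explicit versions.

**(C1)** $h(X)$ is bounded, and $\max_{i\le n}|h(X_i;\hat\xi)-h(X_i)|\to0$.

**(C2)** No nontrivial linear combination of the coordinates of $g(X)$ vanishes almost surely.

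**(C3)** If a PS model is correct, $\pi(X)$ is bounded away from zero. Otherwise, $F(\rho)=-\theta\,\mathbb E_q\log\{1+\rho^Tg(X)\}$ has a minimiser in the interior $\mathcal D$ of the set $\{\rho:1+\rho^Tg(X)>0\text{ a.s.}\}$.

NMG's proof of their Theorem 7 assumes that $h$ is bounded and that $F$ has a minimiser in the open set $\mathcal D$. Condition (C2) is equivalent to the strict convexity of $F$, which that proof also uses. Coordinates of $\hat g_i$ that are identically zero can be deleted beforehand without changing the weights. The convergence in (C1) holds for jointly continuous models on a compact covariate space. It also holds for root-$n$ consistent fits of models with a square-integrable Lipschitz constant in $\xi$. For a correct PS model, Theorem 5 below replaces (C1) and (C3) by moment conditions.

**Theorem 3.** *Assume (C1)–(C3), and suppose that $\mathcal P$ or $\mathcal A$ contains a correct model. Then $\hat\rho$ exists and is unique with probability tending to one, and $\hat\mu_{MR}\to\mu$.*

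The proof rests on the fact that an approximate root of (3) is close to an exact one.

**Lemma 4.** *Take any $\rho_0\in\mathcal D_n$, and put*

$$
u_i=1+\rho_0^T\hat g_i,\qquad z_i=\hat g_i/u_i,\qquad s=|\langle z_i\rangle|,\qquad \kappa=\min_{|e|=1}\langle|e^Tz_i|\rangle .
$$

*If $s<\kappa$, then $\hat\rho$ exists, is unique, and satisfies*

$$
|\hat\rho-\rho_0|\le\frac{s}{\kappa^2-s^2}.\tag{4}
$$

*Proof.* For $\rho\in\mathcal D_n$ let $r=|\rho-\rho_0|$ and $t_i=(\rho-\rho_0)^Tz_i$. Then

$$
1+\rho^T\hat g_i=u_i(1+t_i),\tag{5}
$$

so $t_i>-1$. By the definitions of $\kappa$ and $s$,

$$
\kappa r\le\langle|t_i|\rangle,\qquad \langle t_i\rangle\le sr.\tag{6}
$$

Since $|t_i|\le2+t_i$, we get $\kappa r\le2+sr$, so $\mathcal D_n$ is bounded. Thus $F_n$ tends to $+\infty$ at the boundary and attains its minimum. The minimiser is unique: $\kappa>0$ means that the $\hat g_i$, $i\in\mathcal M$, span $\mathbb R^{J+K}$, so $F_n$ is strictly convex.

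Now take $\rho=\hat\rho$. Multiplying (3) by $(\hat\rho-\rho_0)^T$ gives $\langle t_i/(1+t_i)\rangle=0$, that is,

$$
\left\langle\frac{t_i^2}{1+t_i}\right\rangle=\langle t_i\rangle.\tag{7}
$$

By (6), (7) and the Cauchy–Schwarz inequality,

$$
\kappa^2r^2\le\langle|t_i|\rangle^2\le\left\langle\frac{t_i^2}{1+t_i}\right\rangle\langle1+t_i\rangle\le sr(1+sr),
$$

which rearranges to (4). ∎

*Proof of Theorem 3.* We first find $\rho_*$ such that $u_*(X)=1+\rho_*^Tg(X)$ is bounded below by a positive constant and

$$
\mathbb E_q[g/u_*]=0,\qquad \mathbb E_q[Y/u_*]=\mu.\tag{8}
$$

If a PS model is correct, say $\pi^1$, take $\rho_*=(1/\theta,0,\dots,0)^T$. Then $u_*=\pi/\theta$, and (8) follows from (1).

Otherwise an OR model is correct, and we take the minimiser in (C3). For some $c>0$ we have $(1+c)\rho_*\in\mathcal D$, so $u_*\ge c/(1+c)$. We may therefore differentiate $F$ under the expectation, which gives $\mathbb E_q[g/u_*]=0$. Multiplying by $\rho_*^T$ gives $\mathbb E_q[1/u_*]=1$. As $a-\mu$ is a coordinate of $g$, (2) yields $\mathbb E_q[Y/u_*]=\mathbb E_q[a/u_*]=\mu$.

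In either case, we apply Lemma 4 with $\rho_0=\rho_*$. By (C1) and the law of large numbers, $\max_i|\hat g_i-g(X_i)|\to0$. Hence $\rho_*\in\mathcal D_n$ with probability tending to one, and $\max_i|z_i-z_*(X_i)|\to0$, where $z_*=g/u_*$. The law of large numbers now gives

$$
s\to|\mathbb E_q z_*|=0,\qquad \kappa\to\min_{|e|=1}\mathbb E_q|e^Tz_*|>0.\tag{9}
$$

For the second limit, apply it on a finite net of the unit sphere, noting that $e\mapsto|e^Tz_*|$ has the integrable Lipschitz constant $|z_*|$. The minimum is positive by (C2).

By the lemma, $\hat\rho$ exists and is unique with probability tending to one, and $\hat\rho\to\rho_*$. Since $g$ is bounded and $u_*$ is bounded away from zero, $\max_{i\in\mathcal M}|m\hat w_i-1/u_*(X_i)|\to0$. Therefore, by (8),

$$
\hat\mu_{MR}=\langle Y_i/u_*(X_i)\rangle+o_p(1)\langle|Y_i|\rangle\to\mu.\qquad∎
$$

### 3.1 Choice of root

Theorem 3 concerns the root found by convex minimisation, so it is NMG's Theorem 7. Their Theorem 3, which allows a different root in each case, follows from it.

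The particular roots they consider are also covered. Their root for a correct PS model gives positive weights, so it lies in $\mathcal D_n$ and equals $\hat\rho$. For a correct OR model they allow any convergent root, and assume enough regularity to pass to the limit in the sample averages. The limit of (3) is then the first equation of (8). Our deduction of the second equation from the first used neither boundedness nor the sign of $u_*$, so it applies to such a root as well.

### 3.2 Unbounded models and weak overlap

The same lemma applies when the models are unbounded or $\pi(X)$ approaches zero. Part (a) below has the usual conditions for the root-$n$ multiplier rate that NMG invoke. Part (b) needs neither a rate nor a second moment.

**Theorem 5.** *Let $\pi^1$ be correct and take positive values, let $\mathbb E|h(X)|<\infty$, and assume (C2). Suppose that*

$$
\psi(\xi)=\left(h(X;\xi),\ \frac{1\{D=d_q\}}{\pi^1(X;\alpha^1)}\big(1,\,Y,\,h(X;\xi)\big)\right)
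$$

*satisfies $|\psi(\xi)-\psi(\xi_*)|\le L|\xi-\xi_*|$ in a fixed neighbourhood of $\xi_*$, with $L=L(Y,D,X)$ integrable. Then the conclusions of Theorem 3 hold if either*

*(a) $\hat\xi-\xi_*=O_p(n^{-1/2})$ and $\mathbb E[|g(X)|^2/\pi(X)]<\infty$, or*

*(b) $Y(d_q)$ is bounded.*

The proof is in the appendix.

## 4 Examples

This section is not needed for the proofs. It shows that neither half of (C3) can simply be deleted from Theorem 3, so the MR property is false if read without regularity conditions.

In both examples $0<X\le1$, and one family consists of a constant model, whose zero coordinate we delete. The remaining coordinate is $\hat g_i=X_i-\bar X$, where $\bar X$ is the mean of the full sample. Conditions (C1) and (C2) hold. With probability tending to one, $\bar X$ lies strictly between the extreme values of $X_i$ over $\mathcal M$, so $\hat\rho$ exists. Put $x_{\min}=\min_{i\in\mathcal M}X_i$. If $\bar X\langle1/X_i\rangle<1$, then

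$$
m\hat w_i\le\frac{\bar X}{X_i-x_{\min}}\qquad\text{whenever }X_i>x_{\min}.\tag{10}
$$

Indeed, the left side of (3) decreases on $\mathcal D_n$, and at $\rho=1/\bar X$ it equals $\bar X(1-\bar X\langle1/X_i\rangle)>0$. So $\hat\rho>1/\bar X$. Since $1+\hat\rho(x_{\min}-\bar X)>0$, we get $1+\hat\rho\hat g_i>\hat\rho(X_i-x_{\min})$, and (10) follows.

**A correct OR model.** Let $X$ have density $13x/2$ on $(0,\frac12)$ and $x/2$ on $[\frac12,1)$. Let $\pi$ equal $1/26$ and $1/2$ on these two intervals. Take $Y(d_q)=X+\varepsilon$, with $\varepsilon$ standard normal and independent of $(X,D)$, and use the correct model $\beta+x$.

Then $\mathbb E X=5/12$, and $X$ has density $2x$ given $D=d_q$. Hence $\bar X\langle1/X_i\rangle\to5/6$. The $X_i^2$, $i\in\mathcal M$, are uniform, and so is the ratio of the smallest to the second smallest. Thus, given $m\ge2$, with probability $1/100$ every other $X_i$, $i\in\mathcal M$, is at least $10x_{\min}$. On that event, (10) bounds their total weight by $\frac{10}9\cdot\frac56+o_p(1)$, leaving at least $2/27-o_p(1)$ on a single unit. Given all the $(X_i,D_i)$, the estimator is normal with variance $\sum\hat w_i^2$. It is therefore inconsistent.

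**A correct PS model.** Let $X$ take values $\frac12=x_1>x_2>\cdots>0$ with probabilities $p_{2k-1}=\frac34\,4^{-k}$ and $p_{2k}=\frac34\,2^{-k}$, and let $\pi(x)=x$ be known. Set $Y(d_q)=3^k$ when $X=x_{2k-1}$, and $Y(d_q)=0$ otherwise. Then $\mu=9/4$.

We choose the $x_l$ recursively. Given $x_1,\dots,x_l$, choose $n_l\ge l$ so large that, at sample size $n_l$ and with probability at least $1-1/l$,

$$
\big|\bar X\langle1\{X_i=x_j\}/X_i\rangle-p_j\big|\le8^{-l}p_j\qquad(j\le l).
$$

Chebyshev's inequality permits this uniformly in the later values, because $\mathbb EX\ge p_1x_1$. Then choose $x_{l+1}\le\min\{8^{-l-1}x_l,\,1/(ln_l)\}$.

With probability at least $1-2/l$, the display holds and $x_{\min}=x_l$. For $l=2k-1$ we then have $\bar X\langle1/X_i\rangle\le(1+8^{-l})(1-p_{2k})<1$. By (10), the units above $x_l$ have total weight at most $(1-p_{2k})(1+8^{-l})/(1-8^{-l})$. Along these sample sizes, therefore, $\hat\mu_{MR}\ge3^k(p_{2k}-3\cdot8^{-l})\to\infty$.

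## 5 Conclusions

Under the stated conditions, a correct model of either kind yields a population solution of the balancing equation whose weights recover $\mu$. Lemma 4 shows that the sample solution exists and converges to it. Existence of the weights, selection of the root and both halves of multiple robustness thus follow from one argument.

## Appendix

### Proof of Theorem 5

Let $\hat\theta$ be the first coordinate of $\bar h$, and use Lemma 4 with $\rho_0=(1/\hat\theta,0,\dots,0)^T$. Then

$$
u_i=\frac{\pi^1(X_i;\hat\alpha^1)}{\hat\theta}>0,\qquad z_i=\hat\theta\,\frac{h(X_i;\hat\xi)-\bar h}{\pi^1(X_i;\hat\alpha^1)} .
$$

Put $u_*=\pi/\theta$, $z_*=g/u_*$ and $\Delta=|\hat\xi-\xi_*|+|\bar h-\mathbb E h(X)|$. The Lipschitz condition gives $\Delta\to0$ and, uniformly in $i\in\mathcal M$,

$$
|z_i-z_*(X_i)|+(1+|Y_i|)\left|\frac1{u_i}-\frac1{u_*(X_i)}\right|\le O_p(\Delta)\,B_i,\tag{11}
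$$

where $B=L+(1+|Y|+|h(X)|)/\pi(X)$. By (1), both $B$ and $z_*$ are $\mathbb E_q$-integrable, and (8) holds. Averaging (11) shows that (9) still holds, that $\langle Y_i/u_i\rangle\to\mu$, and that $\langle|Y_i|/u_i\rangle=O_p(1)$.

Lemma 4 therefore gives existence and uniqueness, with $|\hat\rho-\rho_0|=O_p(s)$. It remains to show that $\langle b_iY_i\rangle\to0$, where by (5)

$$
b_i=\frac1{u_i}-m\hat w_i=\frac{t_i}{u_i(1+t_i)},\qquad t_i=(\hat\rho-\rho_0)^Tz_i .
$$

(a) Here $\mathbb E|g|^2$ and $\mathbb E_q|z_*|^2=\theta\,\mathbb E[|g|^2/\pi]$ are finite. By Chebyshev's inequality, the Lipschitz condition and (11), both $\Delta$ and $s$ are $O_p(n^{-1/2})$. The maximum of $n$ independent copies of a nonnegative integrable variable is $o_p(n)$. Applied to $|z_*|^2$ and $B$, this and (11) give $\max_{i\in\mathcal M}|z_i|=o_p(n^{1/2})$. Hence $\max_{i\in\mathcal M}|t_i|\to0$, and $|\langle b_iY_i\rangle|\le o_p(1)\langle|Y_i|/u_i\rangle\to0$.

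(b) We have $\langle|t_i|\rangle\le|\hat\rho-\rho_0|\langle|z_i|\rangle\to0$. For every $T>0$, the positive part of $b_i$ satisfies

$$
b_i^+\le\min(1,|t_i|)/u_i\le T|t_i|+(1/u_i-T)^+ .
$$

By (11), the average of the right side tends to $\mathbb E_q(1/u_*-T)^+$, which is arbitrarily small for large $T$ because $\mathbb E_q[1/u_*]=1$. So $\langle b_i^+\rangle\to0$. Also $\langle b_i\rangle=\langle1/u_i\rangle-1\to0$. Thus $\langle|b_i|\rangle=2\langle b_i^+\rangle-\langle b_i\rangle\to0$, which suffices for bounded outcomes. ∎
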